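\documentclass[12pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\PoA}{\mathrm{PoA}}

\begin{document}

\title{Two Sharp Travel Thresholds for Strategic Mobility in Convex Planar Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the strategic mobility game of Chen and Huang, selfish users relocate to escape interference, traveling at most a distance $\vartheta$ per update. We show that the speed of their mobility algorithm changes abruptly at two values of $\vartheta$: the transmission range $\delta$, and $\varphi\delta$, where $\varphi$ is the golden ratio. We fix the channels and a sufficiently fine finite set of locations in a convex planar region, and let the number of users $N$ and the temperature parameter $\gamma$ grow. In the worst case over location sets, rates and starting profiles, the expected time until no user can gain more than $O(\log N)$ is $e^{\Theta(\gamma N)}$ if $\vartheta\le\delta$. If $\delta<\vartheta\le\varphi\delta$, it is polynomial in $N$ but, with user-specific rates, exponential in $\gamma$, and we find the exact exponent. If $\vartheta>\varphi\delta$, it is $O(N^2)$ uniformly in $\gamma$. The value $\varphi\delta$ is also the exact threshold above which every local equilibrium is a Nash equilibrium up to an error independent of $N$. Finally, for identical users with equal rates, the price of anarchy of local equilibria, measured by total interference, is unbounded for $\vartheta\le\delta$ and is $\exp(\Theta(\delta/(\vartheta-\delta)))$ as $\vartheta$ decreases to $\delta$.
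\end{abstract}

\section{Introduction}

Spatial reuse lets a wireless user improve its throughput by moving away from its competitors. Chen and Huang in \cite{CH} modeled this as a strategic mobility game, in which users on one channel interfere when they are within a transmission range $\delta$. They showed that the game has a weighted potential, and designed a randomized algorithm in which a user travels at most a distance $\vartheta$ per update. Its stationary distribution concentrates on Nash equilibria as a temperature parameter $\gamma$ grows \cite[Theorem 4]{CH}.

That distribution is the same for every $\vartheta$ that keeps the locations connected, and \cite{CH} does not bound the time needed to approach an equilibrium. This leaves a design question open. \emph{How far must a user be able to travel in one update for the algorithm to be fast?}

Later studies of spatial random access games, such as \cite{CH2,CNS}, concern channel selection on a fixed interference graph. The closest results on convergence time concern log-linear learning, since the mobility algorithm is a continuous-time form of the constrained binary rule of Marden and Shamma \cite{MS}. Auletta \emph{et al.} in \cite{AFPPP} showed that the worst-case mixing time of logit dynamics is exponential in the inverse noise times the range of the potential. Shah and Shin in \cite{SS} obtained bounds nearly linear in the number of players when the players are interchangeable. Maddux \emph{et al.} in \cite{MOK} bounded the time to nearly maximize a general potential, also for the binary rule, by a quantity exponential in the number of players. These three works let a player try any action in one update. Berenbrink \emph{et al.} in \cite{BHS} restricted selfish users to local moves, but their users compete only when they share a location.

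For identical users, the stationary distribution is a discrete version of the penetrable-sphere model. Such soft particles are known to form crystals of clusters \cite{LWL,ZC}, between which particles move by activated hopping \cite{ML}. This picture underlies our examples for $\vartheta\le\delta$. We know of no earlier result that locates a threshold in the travel distance.

We answer the question for fixed channels and sufficiently fine location sets in a convex planar region. The upper bounds on time allow heterogeneous contention probabilities and user-and-location specific rates, within fixed bounds. Let $\varphi=(1+\sqrt5)/2$. We obtain the following.

\begin{itemize}
\item \emph{Golden ratio threshold}: If $\vartheta>\varphi\delta$ and no user can gain by one step, then no user can gain more than a constant, independent of the number of users $N$, by moving anywhere. If $\vartheta\le\varphi\delta$, the gain can be $\Omega(N)$ (Theorem \ref{thm:golden}).

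\item \emph{Three regimes of convergence}: The expected time until no user can gain more than $O(\log N)$ obeys the bounds below (Theorems \ref{thm:upper} and \ref{thm:lower}). Here $\varpi$ bounds the contention weights, and $\beta$ bounds the variation of a user's log-rate across locations.
\begin{center}
\begin{tabular}{c|c|c}
Travel distance & Upper bound & Worst-case lower bound\\ \hline
$\vartheta\le\delta$ & $e^{O(\gamma N)}$ & $e^{\Omega(\gamma N)}$\\
$\delta<\vartheta\le\varphi\delta$ & $O(\gamma N^2e^{\gamma\varpi\beta})$ & $\Omega(e^{\gamma\varpi\beta}/N)$\\
$\vartheta>\varphi\delta$ & $O(N^2)$ & --
\end{tabular}
\end{center}
For $\vartheta\le\delta$, the time can be exponential in $N$ on \emph{every} location set that offers any spatial reuse.

\item \emph{Price of limited travel}: For many identical users with equal rates, we compare the total interference at a local equilibrium with the optimum. The worst-case ratio is unbounded for $\vartheta\le\delta$, is $\exp(\Theta(\delta/(\vartheta-\delta)))$ just above $\delta$, and is at most $5$ above $\varphi\delta$ (Theorem \ref{thm:poa}).
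\end{itemize}

Section \ref{sec:model} sets up the model, and Section \ref{sec:local} studies the geometry of local equilibria. Sections \ref{sec:time} and \ref{sec:poa} treat convergence time and efficiency, and Section \ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{System Model}\label{sec:model}

We follow \cite[Section V]{CH}. Channel selections are fixed, and users on different channels do not affect one another. We therefore consider $N\ge2$ users on a single channel.

\begin{itemize}
\item \emph{Map}: a map is a finite set $\triangle\subset\mathbb R^2$ of locations, all open to every user. Its convex hull is $\mathcal C$ and its diameter is $D$. The map is \textbf{$\epsilon$-fine} if every $y\in\mathcal C$ is within $\epsilon\delta$ of a location. We write $\hat y$ for such a location.

\item \emph{Load}: user $n$ contends with probability $p_n$ and has weight $w_n=-\log(1-p_n)\in[\underline w,\varpi]$, where $\underline w>0$. In a location profile $\bd=(d_1,\dots,d_N)$, the \textbf{load} at $y$ is
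\[\ell(y)=\sum_{i:\,|d_i-y|\le\delta}w_i.\]

\item \emph{Utility}: the logarithm of user $n$'s throughput is $U_n(\bd)=\xi_n(d_n)+w_n-\ell(d_n)$, where $\xi_n(y)$ is its log-throughput at $y$ in the absence of interference. We assume $|\xi_n(x)-\xi_n(y)|\le\beta$ for all $n,x,y$. Users are \textbf{identical} if all weights equal $\varpi$ and $\beta=0$.

\item \emph{Travel}: a \textbf{step} takes one user to another location within distance $\vartheta$.
\end{itemize}

If user $n$ moves from $x$ to $y$, its utility increases by
\begin{equation}\label{eq:gain}
\xi_n(y)-\xi_n(x)+\ell(x)-\ell(y)-w_nI_{\{|x-y|>\delta\}},
\end{equation}
where the loads are evaluated before the move. The potential
\[\Phi(\bd)=\sum_nw_n\xi_n(d_n)-\sum_{i<j:\,|d_i-d_j|\le\delta}w_iw_j\]
increases by $w_n$ times this amount. Let $\pi$ be the distribution proportional to $e^{\gamma\Phi}$, with $\gamma\ge1$. With unit update densities, the mobility algorithm \cite[Algorithm 2]{CH} is the continuous-time Markov chain that makes each step $\bd\to\bd'$ at rate
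\begin{equation}\label{eq:rate}
q_{\bd,\bd'}=\frac{\pi(\bd')}{\pi(\bd)+\pi(\bd')}.
\end{equation}
In particular, a step that costs user $n$ at least $b$ has rate at most $e^{-\gamma w_nb}$.

\begin{defn}[\textbf{Local Equilibrium}]
For $g\ge0$, a profile is $g$-stable if no user gains more than $g$ by one step. A $0$-stable profile is a local equilibrium.
\end{defn}

\begin{defn}[\textbf{Regret and Convergence Time}]
The regret $R(\bd)$ is the largest gain that a user can obtain by moving to any location. The time $T(r)$ is the maximum, over initial profiles, of the expected time until the algorithm first reaches a profile of regret at most $r$.
\end{defn}

Nash equilibria are the profiles of regret $0$, and every profile has regret at most $\beta+\varpi N$. The constants $c,C>0$ below may depend on the map and on $\vartheta/\delta,\underline w,\varpi,\beta$, but never on $N$ or $\gamma$. \emph{In all lemmas and proofs we scale distances so that $\delta=1$.}

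\section{Local Equilibria and the Golden Ratio}\label{sec:local}

\subsection{Load Gaps}

Call an occupied location a \emph{site}, and let $S(y)$ be the set of sites within distance $1$ of $y$. Let $\ell_{\min}$ and $\ell_{\max}$ be the smallest and largest loads of sites. Consider a $g$-stable profile and put $s=g+\beta+\varpi$. By (\ref{eq:gain}),
\begin{equation}\label{eq:stable}
\ell(y)\ge\ell(x)-s\quad\text{for every site $x$ and every location $y$ with }|x-y|\le\vartheta.
\end{equation}
A \textbf{gap} is a partition of the sites into nonempty sets $H$ (heavy) and $L$ (light) such that $\ell(x)>\ell(z)+s$ for all $x\in H$ and $z\in L$. By (\ref{eq:stable}), every gap has two properties.
\begin{itemize}
\item[(G1)] Every heavy site is farther than $\vartheta$ from every light site.
\item[(G2)] No location $y$ within $\vartheta$ of a heavy site satisfies $S(y)\subseteq S(z)$ for a light site $z$. In particular, no such $y$ has $S(y)=\varnothing$.
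\end{itemize}
Gaps are the only source of large regret. Let $Q=(1+2D/\delta)^2$.

\begin{lem}\label{lem:nogap}
Let $\vartheta\ge1+3\epsilon$, and consider a $g$-stable profile on an $\epsilon$-fine map.
\begin{itemize}
\item[(a)] Every location has load at least $\ell_{\min}-s$.
\item[(b)] If there is a gap, then in the gap with the fewest light sites, all light sites have load at most $\ell_{\min}+2Qs$.
\item[(c)] If there is no gap, then $\ell_{\max}\le\ell_{\min}+2Qs$ and the regret is at most $4Qs$.
\end{itemize}
\end{lem}

\begin{proof}
If every location is within $\vartheta$ of a site, (a) follows from (\ref{eq:stable}). Otherwise, by continuity, some $y\in\mathcal C$ is at distance exactly $1+2\epsilon$ from the set of sites. Then $\hat y$ has load $0$ and is within $\vartheta$ of a site. So $\ell_{\min}\le s$, and (a) holds again.

Cover the map by at most $Q$ squares of side $1/2$. By (\ref{eq:stable}), the loads of the sites in one square lie in an interval of length $s$. Extend each such interval upward by $s$. The extended intervals cover everything from $\ell_{\min}$ up to the last site load that is reached without a jump larger than $s$. This gives the load bounds in (b) and (c). Without a gap, (a) and (\ref{eq:gain}) bound the regret by $\beta+2Qs+s\le4Qs$.
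\end{proof}

\subsection{The Golden Ratio Threshold}

Property (G1) keeps heavy and light sites apart. The next lemma forces them together.

\begin{lem}\label{lem:near}
Let $\vartheta>1$ and $r_0>1/(\vartheta-1)$. There is $\epsilon>0$, depending only on $\vartheta$ and $r_0$, with the following property. In every gap of a $g$-stable profile on an $\epsilon$-fine map, each heavy site is at distance less than $r_0$ from a light site.
\end{lem}

\begin{proof}
Choose $\epsilon\le(\vartheta-1)/3$ so small that $t_0=\vartheta-1-2\epsilon$ satisfies
\[1+t_0(t_0-1/r_0)\ge(1+\epsilon)^2.\]
Suppose that a heavy site $x$ has a nearest light site $z$ at distance $r\ge r_0$. Walk straight from $z$ to $x$, and let $y$ be the first point at distance $1+2\epsilon$ from $H$. By (G1), $t=|y-z|$ lies in $(t_0,r)$.

Let $q$ be a light site outside $S(z)$. Then $|q-z|>1$ and $|q-x|\ge r$, so Stewart's identity gives
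\[
|q-y|^2=\Big(1-\frac tr\Big)|q-z|^2+\frac tr|q-x|^2-t(r-t)>1+t\Big(t-\frac1r\Big)\ge(1+\epsilon)^2.
\]
Hence $S(\hat y)$ contains no such $q$. It contains no heavy site either, so $S(\hat y)\subseteq S(z)$. But $\hat y$ is within $1+3\epsilon\le\vartheta$ of a heavy site, which contradicts (G2).
\end{proof}

The two requirements are incompatible when $\vartheta>1/(\vartheta-1)$, that is, when $\vartheta>\varphi$.

\begin{thm}\label{thm:golden}
(a) For every $\vartheta>\varphi\delta$ there is $\epsilon>0$ such that, on every $\epsilon$-fine map, every $g$-stable profile has regret at most $4Q(g+\beta+\varpi)$.

(b) For every $\vartheta\le\varphi\delta$ and every $\epsilon>0$, there are an $\epsilon$-fine map and $c>0$ such that, for all large $N$, identical users have a local equilibrium in which at least $cN$ users could each gain more than $cN$.
\end{thm}

\begin{proof}
(a) Lemma \ref{lem:near} with $r_0=\vartheta$, together with (G1), excludes gaps. Apply Lemma \ref{lem:nogap}(c).

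(b) We enclose a crowd by a lighter ring. Since $\varphi-1/\varphi=1$, there is $r>\varphi$ with $r-1/r<1+\epsilon/2$. Choose a finite set $Y$ of points, with norms in $[0,1]\cup(r-1/r,r)$, such that every point of norm at most $r$ is within $\epsilon$ of $Y$. The map consists of the origin, $Y$, and $k$ equally spaced ring points of norm $r$.

A point of norm $t\in(r-1/r,r]$ is in range of an arc of the ring with half-angle $\psi(t)$, where $\cos\psi(t)=(t^2+r^2-1)/(2tr)$. For $t<r$,
\[\cos\psi(r)-\cos\psi(t)=\frac{(r-t)(t-r+1/r)}{2rt}>0.\]
The arc contains $k\psi(t)/\pi+O(1)$ ring points. Let $A$ be the number of ring points in range of a ring point, itself included. Fix $k$ so large that each point of $Y$ of norm greater than $1$ is in range of at least $A+2$ ring points.

Put $j=\lfloor N/(k+A+1)\rfloor$ users on each ring point and the rest at the origin. For large $N$, the origin holds between $(A+1)j$ and $(A+2)j$ users. Ring points have load $\varpi Aj$, and every other location has at least the load of the origin. Thus ring users cannot improve. Users at the origin cannot improve by a step, since $r>\vartheta$. Each of them would gain at least $\varpi(j-1)$ by moving to the ring.
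\end{proof}

The annulus omitted from $Y$ is needed only when $\vartheta=\varphi$. For smaller $\vartheta$ we can take $\max\{1,\vartheta\}<r<\varphi$, and then $Y$ may contain any interior points of the disk.

\subsection{Detours}

A user at the center of the ring can escape if it first takes a step that gains nothing. The mobility algorithm does take such steps. In the plane, an escape of this kind exists whenever $\vartheta>\delta$.

\begin{lem}\label{lem:detour}
Let $\vartheta>1$, $\eta=\min\{1,\vartheta-1\}$, and $\epsilon\le\eta^2/10$. Suppose that a $g$-stable profile on an $\epsilon$-fine map has a gap. Then some user can take two consecutive steps such that the first costs it at most $\beta$, and the two together gain it more than $g$.
\end{lem}

See Appendix \ref{app:detour} for the proof. The idea is to split the region into heavy and light territories. A rotation argument shows that some territory has an extreme site facing a territory of the other kind. A user that moves outward from this site meets no new interferer until it is almost in range of the other side.

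\section{Convergence Time of the Mobility Algorithm}\label{sec:time}

\subsection{Upper Bounds}

A \emph{$(k,b,g)$-route} from a profile is a sequence of at most $k$ steps by one user, along which its utility never falls more than $b\ge0$ below the initial value, and after which it has gained more than $g\ge0$. The algorithm spends little time at profiles that have such a route.

\begin{lem}\label{lem:entropy}
Suppose that the chain (\ref{eq:rate}) is irreducible and that every profile in a set $\mathcal B$ has a $(k,b,g)$-route. Let $\Lambda=\log(1/\min_{\bd}\pi(\bd))$. For every initial profile, $\lambda\ge1$, and $T>0$,
\begin{equation}\label{eq:occ}
\frac1T\int_0^T\Pr\{\bd(t)\in\mathcal B\}\,dt\le N|\triangle|e^{k\lambda-\gamma\underline wg}+\frac{4|\triangle|\Lambda}{\lambda T}e^{(k-1)\lambda+\gamma\varpi b}.
\end{equation}
\end{lem}

The proof, in Appendix \ref{app:entropy}, combines two known ideas. One is to average the entropy dissipation over time instead of waiting for the chain to mix, as Liu \emph{et al.} did in \cite{LMRRW}. The other is comparison along paths \cite{DS}.

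\begin{thm}\label{thm:upper}
For every $\vartheta>0$ there is $\epsilon>0$ such that every $\epsilon$-fine map admits a constant $C$ for which, for all $N\ge2$ and $\gamma\ge1$,
\[
T(C\log N)\le\begin{cases}
CN^2&\text{if }\vartheta>\varphi\delta,\\
C\gamma N^2e^{\gamma\varpi\beta}&\text{if }\delta<\vartheta\le\varphi\delta,\\
e^{C\gamma N}&\text{if }\vartheta\le\delta.
\end{cases}
\]
\end{thm}

\begin{proof}
Take $\epsilon\le\vartheta/3$, and small enough for those results of Section \ref{sec:local} that apply to $\vartheta$. Sampling a segment at spacing at most $\epsilon$ and rounding to locations connects any two locations by steps. So the chain is irreducible. Also
\[\Lambda\le\gamma(\varpi^2N^2/2+\varpi\beta N)+N\log|\triangle|=O(\gamma N^2).\]
For the value of $k$ specified below, set $g=(k+\log(4N^2|\triangle|))/\underline w$. Let $\mathcal B$ be the set of profiles with regret greater than $4Q(g+\beta+\varpi)$, a quantity that is $O(\log N)$.
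\begin{itemize}
\item If $\vartheta>\varphi$, no profile in $\mathcal B$ is $g$-stable, by Theorem \ref{thm:golden}(a). Use $k=1$, $b=0$, $\lambda=\gamma$.
\item If $1<\vartheta\le\varphi$, every $g$-stable profile in $\mathcal B$ has a gap, by Lemma \ref{lem:nogap}(c). By Lemma \ref{lem:detour} we can use $k=2$, $b=\beta$, $\lambda=1$.
\item If $\vartheta\le1$, let a user of largest regret walk to its best location. Use $k=|\triangle|$, $b=\beta+\varpi N$, $\lambda=1$.
\end{itemize}
Since $1\le\lambda\le\gamma$, the right side of (\ref{eq:occ}) is at most $1/(4N)+T_0/(4T)$, where
\[T_0=16|\triangle|\Lambda\lambda^{-1}e^{(k-1)\lambda+\gamma\varpi b}.\]
From any start, the chain therefore visits the complement of $\mathcal B$ by time $T_0$ with probability at least $1/2$. By the Markov property, the expected hitting time is at most $2T_0$, which gives the three bounds.
\end{proof}

The proof also shows that small regret persists. For $T\ge NT_0$, the regret exceeds $C\log N$ during an expected fraction at most $1/(2N)$ of $[0,T]$.

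\subsection{Lower Bounds}

Neither threshold can be lowered, even if we ask only for regret $cN$.

\begin{thm}\label{thm:lower}
In each case below there is $c>0$ such that the bound holds for all large $N$ and all $\gamma\ge1$.
\begin{itemize}
\item[(a)] Let $\vartheta\le\varphi\delta$, $\epsilon>0$, and $\beta\ge0$. On some $\epsilon$-fine map, with equal weights $\varpi$ and suitable user-specific rates, $T(cN)\ge ce^{\gamma\varpi\beta}/N$.
\item[(b)] Let $\vartheta\le\delta$ and $\epsilon>0$. On some $\epsilon$-fine map, with identical users, $T(cN)\ge e^{c\gamma N}$.
\item[(c)] Let $\vartheta\le\delta$. On every map with $D>\delta$, with identical users, $T(cN)\ge e^{cN}$.
\end{itemize}
\end{thm}

Appendix \ref{app:lower} contains the proof. By part (a) and Theorem \ref{thm:upper}, the worst-case exponential growth rate in $\gamma$ in the middle regime is exactly $\varpi\beta$. Part (c) holds in any finite metric space. It thus covers the geometry of the mobility experiment in \cite{CH}, where a user can step only to cells with which it already interferes.

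\section{Efficiency of Local Equilibria}\label{sec:poa}

Users that take only improving steps stop at a local equilibrium, so we now ask how inefficient such a profile can be. For identical users, the sum of the utilities is a constant minus the total interference $I(\bd)=\sum_n(\ell(d_n)-\varpi)$. We measure efficiency by $I$, because a ratio of log-throughputs would depend on the unit of data rate. Define
\[
\PoA(\vartheta)=\lim_{\epsilon\downarrow0}\ \sup_{\epsilon\text{-fine maps}}\ \limsup_{N\to\infty}\ \frac{\max\{I(\bd):\bd\text{ is a local equilibrium}\}}{\min_{\bd}I(\bd)}.
\]

\begin{thm}\label{thm:poa}
For identical users, $\PoA(\vartheta)$ is infinite if $\vartheta\le\delta$, finite if $\vartheta>\delta$, and at most $5$ if $\vartheta>\varphi\delta$. As $\vartheta\downarrow\delta$,
\[\log\PoA(\vartheta)=\Theta\Big(\frac{\delta}{\vartheta-\delta}\Big).\]
\end{thm}

We prove this in Appendix \ref{app:poa}. Write $\vartheta=(1+\eta)\delta$. By Lemma \ref{lem:near}, each heavy site is within $O(\delta/\eta)$ of a site of nearly minimal load, and we show that loads change by a factor at most $e^{O(1/\eta)}$ over this distance. Conversely, a ring of radius up to about $\delta/\eta$ is curved enough to confine clusters twice as heavy as its own. We nest $\Omega(1/\eta)$ such rings.

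\section{Conclusion}\label{sec:conc}

The travel distance does not appear in the stationary distribution of the strategic mobility algorithm, yet on fine convex planar maps it determines the speed of the algorithm. Steps longer than $\delta$ remove the exponential dependence on the number of users. Steps longer than $\varphi\delta$ also remove the dependence on the temperature parameter.

Our upper bounds concern approximate Nash equilibria rather than maximizers of the potential, and we do not claim that their polynomial factors are optimal. Future work could treat regions with obstacles, and three-dimensional regions, where the proof of Lemma \ref{lem:near} still works but that of Lemma \ref{lem:detour} does not.

\appendix

\subsection{Proof of Lemma \ref{lem:detour}}\label{app:detour}

The \emph{frontier} is the set of $y\in\mathcal C$ with $\dist(y,H)=\dist(y,L)$. A \emph{territory} is a connected component of the rest of $\mathcal C$. Territories are relatively open in the convex set $\mathcal C$, and hence path-connected. Every site lies in a territory, and the sites of one territory are all heavy or all light. For a unit vector $u$, a site is \emph{$u$-extreme} if it maximizes $\langle\cdot,u\rangle$ among the sites of its territory. Put $\rho=1+\eta/2$, so that $1+\epsilon<\rho\le\vartheta-\epsilon$.

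\emph{Step 1: every $y\in\mathcal C$ with $\dist(y,H)\le\dist(y,L)$ has $\dist(y,H)<\rho$.}

Otherwise let $x$ be a heavy site nearest to $y$, and let $y'$ be the point of the segment $xy$ at distance $\rho$ from $x$. Since $x$ is a nearest site to $y$, it is also a nearest site to $y'$. So a location within $\epsilon$ of $y'$ has no site in range and is within $\vartheta$ of $x$. This contradicts (G2).

\emph{Step 2: for some $u$ and some $u$-extreme site $x$, the ray $\{x+tu:t\ge0\}$ meets the frontier.}

Suppose not. Then every such ray meets $\mathcal C$ only in the territory of its starting site. Fix a territory $A_1$ containing a heavy site and a territory $A_2$ containing a light site. Given $u$, choose in $A_i$ any $u$-extreme site $x_i^+$ and any $(-u)$-extreme site $x_i^-$. Join them by a path in $A_i$. Attach the ray from $x_i^+$ in direction $u$ and the ray from $x_i^-$ in direction $-u$.

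The two resulting curves are disjoint. Inside $\mathcal C$ they lie in different territories. A common point outside $\mathcal C$ would lie on two collinear rays. By convexity, both rays would leave $\mathcal C$ at the same point, and that point would belong to both $A_1$ and $A_2$.

Consider a large rectangle containing $\mathcal C$, with two sides parallel to $u$. Both curves cross it from one end to the other. By the Jordan curve theorem, disjoint crossings have the same left-to-right order at both ends. Therefore
\[\det(u,x_1^+-x_2^+)\quad\text{and}\quad\det(u,x_1^--x_2^-)\]
are nonzero and have the same sign. The sites $x_i^+$ and $x_i^-$ were chosen independently, so this sign $\sigma(u)$ depends only on $u$, and $\sigma(-u)=-\sigma(u)$.

There are finitely many sites, so for $u'$ close to $u$ every $u'$-extreme site is $u$-extreme. Hence $\sigma$ is locally constant on the unit circle, and therefore constant. This is a contradiction.

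\emph{Step 3: the detour.}

Take $x$ and $u$ from Step 2, and let $A$ be the territory of $x$. Let $O$ be whichever of $H,L$ does not contain $x$. By (G1), $\dist(x,O)>1+\eta$. By Step 1, frontier points are at distance less than $\rho$ from $O$. So the ray has a first point $y=x+tu$ with $\dist(y,O)=\rho$, and it precedes the frontier. Thus $y\in A$ and $t>\eta/2$.

Let $q$ be a site with $|q-y|<\rho$. Then $q\notin O$, and every point $v$ of the segment $yq$ satisfies
\[|v-q|<\rho-|v-y|\le\dist(v,O).\]
The segment therefore avoids the frontier, and $q\in A$. Since $x$ is $u$-extreme,
\begin{equation}\label{eq:ext}
|q-y|^2=|q-x|^2-2t\langle q-x,u\rangle+t^2\ge|q-x|^2+t^2.
\end{equation}
If $q\in S(\hat y)$, then $|q-y|\le1+\epsilon<\rho$, and (\ref{eq:ext}) gives $|q-x|^2\le(1+\epsilon)^2-\eta^2/4\le1$. Thus $S(\hat y)\subseteq S(x)$. Moreover, $\hat y$ is within $\vartheta$ of a site $z\in O$. By (G2), $x$ cannot be light. So $x$ is heavy and $z$ is light.

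Step 1 now provides a site $q$ with $|q-y|<\rho$, and (\ref{eq:ext}) gives $t<\rho$. Hence $|\hat y-x|\le\vartheta$, and a user at $x$ can step to $\hat y$ and then to $z$. The first step brings no new interferer, so it costs at most $\beta$. By (\ref{eq:gain}), the total gain is at least $\ell(x)-\ell(z)-\beta-\varpi>g$. \qed

\subsection{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}

Let $\nu$ be the law of $\bd(t)$ at a time $t>0$, and put $F=\nu/\pi>0$. By reversibility, the relative entropy $\sum_{\bd}\nu(\bd)\log F(\bd)$ decreases at rate
\[
\mathcal E(t)=\sum_{\{\bd,\bd'\}}\frac{\pi(\bd)\pi(\bd')}{\pi(\bd)+\pi(\bd')}\big(F(\bd)-F(\bd')\big)\log\frac{F(\bd)}{F(\bd')}.
\]
The sum is over unordered pairs joined by a step, and every term is nonnegative. The relative entropy is nonnegative and initially at most $\Lambda$, so $\int_0^T\mathcal E(t)\,dt\le\Lambda$.

For each $\bd\in\mathcal B$ fix a route $\bd=\bd^0,\dots,\bd^j$, with $j\le k$. Then $\pi(\bd^i)\ge e^{-\gamma\varpi b}\pi(\bd)$ for all $i$, and $\pi(\bd^j)\ge e^{\gamma\underline wg}\pi(\bd)$. There are two cases.

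Suppose that $F(\bd^{i+1})\ge e^{-\lambda}F(\bd^i)$ for all $i<j$. Then $\nu(\bd)\le e^{k\lambda-\gamma\underline wg}\nu(\bd^j)$. Each profile ends at most $N|\triangle|$ of the chosen routes. So the profiles in this case have total probability at most $N|\triangle|e^{k\lambda-\gamma\underline wg}$.

Otherwise let $i$ be the first index at which the inequality fails. Then $F(\bd^i)\ge e^{-(k-1)\lambda}F(\bd)$, and the term of $\mathcal E(t)$ for $\{\bd^i,\bd^{i+1}\}$ is at least
\[
\tfrac12e^{-\gamma\varpi b}\pi(\bd)\cdot(1-e^{-\lambda})F(\bd^i)\cdot\lambda\ \ge\ \tfrac\lambda4e^{-(k-1)\lambda-\gamma\varpi b}\nu(\bd).
\]
The pair determines the moving user and the locations of all the others, so it is used by at most $|\triangle|$ profiles $\bd$. The profiles in this case thus have total probability at most $4|\triangle|\lambda^{-1}e^{(k-1)\lambda+\gamma\varpi b}\mathcal E(t)$. Adding the two cases and averaging over $t$ proves (\ref{eq:occ}). \qed

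\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

(a) Start from the ring profile of Theorem \ref{thm:golden}(b). Raise $\xi_n$ by $\beta$ at the initial location of each user $n$. The regret is at least $\varpi(j-1)-\beta=\Omega(N)$, and every step now costs at least $\beta$. The expected time to the first step is therefore at least $e^{\gamma\varpi\beta}/(N|\triangle|)$.

(b) Tile an equilateral triangle of integer side by unit triangles, and let $v\ge3$ be the number of lattice points. Add finitely many other points of the triangle to make the map $\epsilon/2$-fine. Each added point is at distance less than $1$ from three lattice points. Dilate the map by a factor slightly greater than $1$, so that this remains true and the map is $\epsilon$-fine. Lattice points are now out of range of each other.

Put $j=\lfloor N/v^2\rfloor$ users on every lattice point but one, and the rest on the last one. The regret is at least $\varpi(N-vj-1)=\Omega(N)$. Since $\vartheta\le1$, any step takes a user to an added point that is in range of its own lattice point and of two others. So every step costs at least $2\varpi j$. The expected time to the first step is at least $e^{2\gamma\varpi^2j}/(N|\triangle|)$, which is at least $e^{c\gamma N}$ for a suitable $c$ and large $N$.

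(c) Let $m=|\triangle|$, and let $\alpha\ge2$ be the largest number of locations at pairwise distances greater than $1$. Choose nonempty sets $X_1,\dots,X_\alpha\subseteq\triangle$, each of diameter at most $1$ and at mutual distances greater than $1$, with union as large as possible. (Such unions of cliques are familiar from the Motzkin--Straus program \cite{MoS}.) A location outside the union is in range of \emph{all} of some $X_i$, since otherwise we could find $\alpha+1$ pairwise distant locations. By maximality, it is also in range of a point of another $X_j$.

Put $a=N/(\alpha m)$. For large $N$, choose integers $N_i$ with sum $N$ such that $|N_i-N/\alpha|\le a/8$ and $N_1-N_2\ge a/8$. Place $N_i$ users independently and uniformly in $X_i$. Until some user leaves its set, the load on $X_i$ is $\varpi N_i$, and the regret is at least $\varpi(a/8-1)$. During this period, steps within $X_i$ have gain $0$ and rate $1/2$. Since $\vartheta\le1$, no step joins two different sets.

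Consider the auxiliary process in which steps out of the sets are suppressed. It consists of independent symmetric random walks and is stationary. At any fixed time, the number of users at a location of the union is binomial with mean at least $7a/8$. By the Chernoff bound, all these numbers are at least $a/2$, except with probability at most $me^{-c'N}$ for some $c'>0$. When they are, a step out of the union costs at least
\[\varpi\big[(N/\alpha-a/8+a/2)-(N/\alpha+a/8)\big]=\varpi a/4.\]
The algorithm can be coupled to agree with the auxiliary process until the first exit. The probability of an exit by time $T$ is then at most $T$ times the mean exit rate in the auxiliary process, hence at most
\[T\,Nm\big(me^{-c'N}+e^{-\varpi^2a/4}\big).\]
So the expected exit time is $e^{\Omega(N)}$ from this random start, and therefore from some deterministic start. \qed

\subsection{Proof of Theorem \ref{thm:poa}}\label{app:poa}

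Scale the weights to $1$, so that $s=1$ at a local equilibrium. For $\vartheta\le1$, the lattice profile of Appendix \ref{app:lower}(b) is a local equilibrium with $I\ge(1-1/v)^2N^2-N$. Spreading the users evenly over the lattice points gives $I\le N^2/v$. Since $v$ can be arbitrarily large, $\PoA(\vartheta)=\infty$. From now on, let $\vartheta=1+\eta$ with $\eta>0$.

\subsubsection{Upper bound}

Define $\alpha$ as in Appendix \ref{app:lower}(c). The interference graph has independence number at most $\alpha$, so Tur\'an's theorem gives $I\ge N^2/\alpha-N$ for every profile. A closed unit disk contains at most five points at pairwise distances greater than $1$. Summing Lemma \ref{lem:nogap}(a) over $\alpha$ such locations gives $\ell_{\min}\le5N/\alpha+1$ at a local equilibrium. Since $I\le N\ell_{\max}$, a bound
\begin{equation}\label{eq:harnack}
\ell_{\max}\le K\ell_{\min}+O(1)
\end{equation}
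implies $\PoA(\vartheta)\le5K$. Here $K$ must depend only on $\vartheta$, while $O(1)$ may depend on anything except $N$ and the profile. For $\vartheta>\varphi$ there are no gaps, so $K=1$. It remains to prove (\ref{eq:harnack}) with $K=6^{O(1/\eta)}$ for $\eta\le1$.

Take $\epsilon\le\eta/4$, and small enough for Lemma \ref{lem:near} with $r_0=2/\eta$. By Lemmas \ref{lem:nogap} and \ref{lem:near}, a site $x$ of maximum load is within $2/\eta$ of a site $z$ with $\ell(z)\le\ell_{\min}+O(1)$. We build a chain of sites from $x$ toward $z$.

Put $\rho=1+\eta/2$. While $r=|x-z|>\vartheta$, let $u=(z-x)/r$ and $y=x+\rho u$. By (\ref{eq:stable}), $\ell(\hat y)\ge\ell(x)-1$. If $\ell(\hat y)=0$, then $\ell(x)\le1$ and we stop. Otherwise split the unit disk around $\hat y$ into six sectors of diameter $1$, and choose a site $x'$ in a sector with the most users. Then $\ell(x)\le6\ell(x')+1$. Call the link from $x$ to $x'$ \emph{long} if $|x'-x|>\vartheta$. If it is not long, (\ref{eq:stable}) gives the better bound $\ell(x)\le\ell(x')+1$. Continue from $x'$.

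Every link satisfies $r'=|x'-z|\le1+\epsilon+r-\rho\le r-\eta/4$. So the chain stops after at most $8/\eta^2$ links, at a site of load at most $\ell(z)+1$.

To count long links, note that $|x'-y|\le\rho$ implies $|x'-x|^2\le2\rho\langle x'-x,u\rangle$. For a long link,
\[
r'^2\le r^2-|x'-x|^2\Big(\frac r\rho-1\Big)\le r^2-\rho(r-\rho),\qquad\text{so}\qquad r'\le r-\frac{\rho(r-\rho)}{2r}.
\]
If $r\ge2\rho$, the distance drops by at least $1/4$. If $r<2\rho$, then $r'-\rho\le\frac34(r-\rho)$. The chain continues only while $r-\rho>\eta/2$. It thus has $O(1/\eta)$ long links, with an absolute implied constant, and (\ref{eq:harnack}) follows.

\subsubsection{Lower bound}

Let $\eta$ be small, $h=1+2\eta$, and $J=\lfloor1/(130\eta)\rfloor$. Say that one point \emph{covers} another if their distance is strictly less than $1$.

For $1\le j\le J$, let $P_j$ be a solid regular polygon centered at the origin, with $40j$ sides of length $1$. Its circumradius is within $0.01$ of $20j/\pi$. Its interior angle is $\pi-2\theta_j$, where $\theta_j=\pi/(40j)\ge10\eta$. Let $A_j$ be the set of points of $P_j$ at distance at least $h$ from all its vertices. For every second side of $P_j$, place a \emph{plug} at the point of $P_j$ whose distance from both ends of that side is $h$. The plugs lie in $A_j$, and they are farther than $1$ from each other and from $P_{j-1}$. Also $P_{j-1}\subset A_j$. Let $A_{J+1}$ be the disk of radius $2^{J/2}$ around the origin, which contains $P_J$ when $\eta$ is small.

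Set $Z_0=P_0=\varnothing$. For $j=1,\dots,J+1$, let $Z_j$ be a maximal subset of $A_j$ with pairwise distances at least $1$ that contains $Z_{j-1}$, the vertices of $P_{j-1}$, and, if $j\le J$, the plugs of $P_j$. By maximality, $Z_j$ covers $A_j$. Give each point of $Z_j\setminus Z_{j-1}$ the mass $m_j=2^{J+1-j}$. Thus all points of $Z_j$ have mass at least $m_j$, and the vertices of $P_j$ have mass $m_j/2$.

\emph{Claim: for $j\le J$, every point $y$ within $\vartheta$ of a point of $A_j$ is covered by a point of $Z_j$ or by two vertices of $P_j$.}

Since $h>\vartheta$, the point $y$ is not a vertex of $P_j$. The claim is clear if $y\in A_j$.

Suppose that $y\notin P_j$, and take $x\in A_j$ with $|x-y|\le\vartheta$. The closed disk of radius $\vartheta$ around $x$ contains no vertex. So the segment $xy$ leaves $P_j$ through the interior of a side $pq$, and the disk meets the line $pq$ in a chord strictly inside that side. The part of the disk beyond the line lies in the disk having this chord as a diameter. Hence $p$ and $q$ both cover $y$.

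Finally, suppose that $y\in P_j\setminus A_j$. Let $p$ be a nearest vertex, with neighbors $q^\pm$, and put $t=|y-p|\in(0,h)$ and $\theta=\theta_j$. If $q^+$ or $q^-$ covers $y$, then so does $p$. Otherwise $|y-q^\pm|\ge\max\{1,t\}$, so both angles $\angle ypq^\pm$ are at least $\pi/3$. The same holds for the plug $x$ of a side at $p$, since $|x-q^\pm|\ge h=|x-p|$. Therefore $\angle xpy\le\pi/3-2\theta$. Since $2\cos(\pi/3-2\theta)\ge1+2\theta$ for $\theta\le\pi/40$,
\begin{equation}\label{eq:plug}
|x-y|^2\le h^2+t(t-1-2\theta).
\end{equation}
One of the angles $\angle ypq^\pm$ is at most $\pi/2-\theta$. This gives $1\le t^2+1-2t\sin\theta$, so $t\ge2\sin\theta\ge\theta$. The right side of (\ref{eq:plug}) is convex in $t$. It is less than $1$ at both $t=\theta$ and $t=h$, because $h^2\le1+5\eta$ and $\theta\ge10\eta$. So the plug covers $y$, and the claim is proved.

By the claim, and since $Z_{J+1}$ covers $A_{J+1}$, every point of $A_{J+1}$ within $\vartheta$ of a point of mass $m_j$ is covered by total mass at least $m_j$.

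Given $\epsilon>0$, extend $Z_{J+1}$ to a finite subset of $A_{J+1}$ that comes within $\epsilon/2$ of every point of this disk. Dilate it by a factor so close to $1$, and greater than $1$, that the map is $\epsilon$-fine and all distances below $1$ stay below $1$. Place $n$ users per unit of mass. The sites are now out of range of each other, so the load of a site is $n$ times its mass. Every location within $\vartheta$ of that site has at least this load. By (\ref{eq:gain}), the profile is a local equilibrium.

An area comparison gives $v=|Z_{J+1}|=\Theta(2^J)$ and $|Z_j|=O(j^2)$ for $j\le J$. The total mass is therefore $W=O(2^J)$. A site of mass $m_1=2^J$ alone contributes $(1-o(1))4^Jn^2$ to $I$ as $n\to\infty$. Spreading the users evenly over the $v$ sites gives $I\le W^2n^2/v=O(2^Jn^2)$. The implied constants are absolute, so $\PoA(\vartheta)=\Omega(2^J)=e^{\Omega(1/\eta)}$. \qed

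\end{document}
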